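# The Limits of Inhomogeneous Hypergraph Clustering: A Dichotomy and a Universal Spectral Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhomogeneous hypergraph clustering charges a separate cost for each way of splitting a hyperedge. Li and Milenkovic showed that if these costs project onto a graph with nonnegative weights, then spectral clustering finds a normalized cut of value $O(\sqrt\alpha)$, where $\alpha$ is the optimum. We prove the converse. For a finite family of costs, either such a projection exists, or there is a constant $c>0$ such that distinguishing $\alpha\le\varepsilon$ from $\alpha\ge c$ is NP-hard for every $\varepsilon>0$. Submodularity up to a constant factor is therefore the exact boundary of tractability.

For infinite families of bounded rank, with degrees measured by the largest cost of each hyperedge, we show that one spectral algorithm is universal. Unless P = NP, it has a guarantee tending to zero whenever any efficient algorithm does. For hyperedges of size three, we determine the best coefficient of $\sqrt\alpha$ for every cost function, up to an absolute factor.

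## 1 Introduction

Many clustering tasks involve relations among several objects that play different roles. A reaction has reactants and products, and a food-web motif has prey and predators. Li and Milenkovic [1] modeled such relations by *inhomogeneous* hyperedges, whose cost depends on how they are split. Their algorithm replaces each hyperedge by a weighted clique and applies spectral clustering. If the cliques have nonnegative weights and approximate the costs within a factor $\beta$, it returns a normalized cut of value $O(\beta^{3/2}\sqrt\alpha)$.

This projection can fail on simple inputs. Consider a triangle that costs 1 when its third vertex is isolated and costs nothing otherwise. Every projection of it has a negative edge. Other hyperedges have no projection at all [1, Examples 3.1 and 3.2]. Submodular costs avoid both failures, but costs estimated from data need not be submodular. The remedy proposed in [1] is to discard negative edges, which forfeits the guarantee.

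We ask whether these failures belong to the projection method or to the clustering problem itself. Our results show that they belong to the problem.

1. **A dichotomy.** A finite family of costs either has nonnegative projections or admits no guarantee tending to zero with $\alpha$, unless P = NP (Theorem 3.2). The dichotomy extends to $k$-way cuts and to asymmetric costs.
2. **A universal algorithm.** One spectral algorithm succeeds on every bounded-rank family on which any efficient algorithm succeeds. If some algorithm achieves $O(\alpha^\theta)$, it achieves $O(\alpha^{\min\{\theta^2,1/2\}})$ (Theorem 3.4).
3. **The optimal dependence on distortion.** For triangles, the factor $\beta^{3/2}$ can be replaced by $\beta^{1/2}$. This is optimal for each individual cost function (Theorem 3.5).

All the lower bounds follow from one result: if some cheap splits have an expensive intersection, clustering is hard (Theorem 3.3). The difficulty in proving this is that *every* set in a negative instance must have a large boundary, including sets too small for a probabilistically checkable proof to notice. We handle these sets by making each vertex the root of a fresh copy of a hard instance. A satisfying assignment gives a set that shrinks geometrically down the resulting tree. Without one, every set must either grow or pay.

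Proofs are given in the appendices.

## 2 Preliminaries and Problem Formulation

A *weight* on a finite set $e$ is a nonzero function $w:2^e\to\mathbb Q_{\ge0}$ with $w(\emptyset)=0$ and $w(S)=w(e\setminus S)$. Its *rank* is $|e|$, and we write $\|w\|=\max_S w(S)$.

Let $\Gamma$ be a family of weights of rank at most $r$. In a *$\Gamma$-hypergraph* $\mathcal H=(V,E)$, each hyperedge $e$ consists of distinct vertices. It carries a positive rational multiple $w_e$ of a relabeled member of $\Gamma$, given as a table. Put $n=|V|$ and
$$\operatorname{cut}(S)=\sum_{e\in E}w_e(S\cap e),\qquad \operatorname{vol}(S)=\sum_{v\in S}d_v .$$

Two definitions of the degree are in use:

- *singleton degrees* $d_v=\sum_{e\ni v}w_e(\{v\})$, as in [1];
- *peak degrees* $d_v=\sum_{e\ni v}\|w_e\|$, as in [2].

Our statements hold for both unless one is specified. We always assume that some member of $\Gamma$ is positive on a singleton. Otherwise all singleton degrees vanish, and any vertex can be cut off for free.

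The objective is
$$\operatorname{NCut}(S)=\operatorname{cut}(S)\left(\frac1{\operatorname{vol}(S)}+\frac1{\operatorname{vol}(\bar S)}\right),\qquad \alpha=\min_S\operatorname{NCut}(S),$$
where both sides must have positive volume. An algorithm has *guarantee* $g$ on $\Gamma$, for a nondecreasing function $g$, if it always returns a set with $\operatorname{NCut}(S)\le g(\alpha)$. The guarantee is *vanishing* if $g(\alpha)\to0$ as $\alpha\to0$.

The *distortion* $\beta(w)$ is the value of the projection program of [1] with nonnegativity imposed. It is the least $\beta$ for which there are edge weights $c_{uv}\ge0$ satisfying
$$w(S)\le\sum_{u\in S,\ v\in e\setminus S}c_{uv}\le\beta\, w(S)\qquad\text{for all }S\subseteq e .$$
We call $w$ *projectable* if $\beta(w)<\infty$.

## 3 Algorithms and Lower Bounds for Inhomogeneous Clustering

We use a projection that is always defined and never negative. For distinct $u,v\in e$, let
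$$\lambda_e(u,v)=\min\{w_e(S):u\in S,\ v\notin S\}.$$

> **Algorithm 1.**
> 1. Form $\mathcal E(x)=\sum_{e}\sum_{\{u,v\}\subseteq e}\lambda_e(u,v)(x_u-x_v)^2$.
> 2. Minimize $\mathcal E(x)/\sum_v d_vx_v^2$ subject to $\sum_v d_vx_v=0$, using the degrees of the hypergraph.
> 3. Among the threshold sets of $x$ and the singletons, return the set with the least hypergraph NCut.

Step 2 is an eigenvector computation, and a factor-4 approximation suffices. Vertices of degree zero do not occur in $\mathcal E$ and receive the value 0.

**Finite families.** Projectability depends only on which splits are free.

**Proposition 3.1.** *For a weight $w$, the following are equivalent:*

*(a) the family $\{S:w(S)=0\}$ is closed under intersection;*

*(b) $w$ is projectable;*

*(c) $w$ is within a constant factor of a submodular weight.*

**Theorem 3.2 (Dichotomy).** *Let $\Gamma$ be finite. All constants below depend only on $\Gamma$.*

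1. *If every member of $\Gamma$ is projectable, Algorithm 1 has guarantee $O(\sqrt\alpha)$. There is also a polynomial-time $O(\sqrt{\log n})$-approximation.*
2. *Otherwise there is $c>0$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish $\alpha\le\varepsilon$ from $\alpha\ge c$. Under the Exponential Time Hypothesis, there is no polynomial-time $n^{c/\log\log n}$-approximation.*

**Example 3.1.** In the triangle from the introduction, $\{1,3\}$ and $\{2,3\}$ are free, while $\{3\}$ is not. This weight alone is therefore hard.

**Example 3.2.** On four vertices, let $w(S)=|S|\bmod 2$. Gaussian elimination decides whether $\alpha=0$. Nevertheless the second case applies, since two even sets can have an odd intersection.

The second case is a consequence of the following quantitative statement. The auxiliary weight $w_0$ serves only to tie vertices together, and it may be an ordinary edge.

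**Theorem 3.3 (Expensive intersections are hard).** *For every $r\ge 2$ and $\kappa\ge1$ there are $c,C>0$ with the following property. Let $w,w_0$ have rank at most $r$, with $\|w\|=1$ and $\|w_0\|\le\kappa\max_i w_0(\{i\})$. Suppose that*
$$w(A_1),\dots,w(A_s)\le a,\qquad w(A_1\cap\dots\cap A_s)\ge b>0 .$$
*For every $J\ge1$, a 3-CNF formula on $m$ variables can be transformed in time $m^{O(J)}$ into a $\{w,w_0\}$-hypergraph such that*

- *$\alpha\le C(a+2^{-J})$ if the formula is satisfiable;*
- *$\alpha\ge cb$ if it is not.*

**Arbitrary families.** Costs computed from data range over an infinite family, and they may be small without being zero. We measure how far intersections can raise costs by
$$\rho(a)=\sup\left\{\frac{w(A_1\cap\dots\cap A_s)}{\|w\|}:\ w\in\Gamma,\ s\ge1,\ w(A_i)\le a\|w\|\text{ for all }i\right\}.$$

**Theorem 3.4 (Universality).** *Let $\Gamma$ be any family of rank at most $r$, and use peak degrees. Algorithm 1 has guarantee*
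$$O_r\Big(\inf_{a>0}\big[\rho(\rho(a))+\sqrt{\alpha/a}\,\big]\Big).$$
*If P ≠ NP, then every guarantee $g$ of a polynomial-time algorithm satisfies $g(Ca)\ge c\,\rho(a)$ for all $a>0$, where $c,C>0$ depend only on $\Gamma$. Under the same assumption:*

1. *A vanishing guarantee is achievable in polynomial time if and only if $\rho(a)\to0$ as $a\to0$. In that case Algorithm 1 achieves one.*
2. *If a guarantee $O(\alpha^\theta)$ with $\theta>0$ is achievable in polynomial time, then Algorithm 1 has guarantee $O(\alpha^{\min\{\theta^2,1/2\}})$.*

The loss in the exponent does not depend on the rank.

**The dependence on distortion.** A weight on three vertices is determined by its singleton values $w_1\le w_2\le w_3$. Its distortion is $\beta(w)=\max\{1,\,w_3/(w_1+w_2)\}$.

**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *If all hyperedges have size at most three and distortion at most $\beta$, Algorithm 1 returns a set with $\operatorname{NCut}\le C\sqrt{\beta\alpha}$.*
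2. *For every projectable weight $w$ of rank three, no polynomial-time algorithm has guarantee $c\sqrt{\beta(w)\alpha}$ on $\{w\}$, unless P = NP.*

*With peak degrees, the upper bound $O_r(\sqrt{\beta\alpha})$ holds in every rank $r$.*

## 4 Related Work and Discussion

After [1], Cheeger-type guarantees for submodular costs were developed by Li and Milenkovic [2] and by Yoshida [3]. Chen, Orecchia and Tani [4] obtained an $O(\sqrt{\log n})$-approximation for polymatroidal costs. These works give sufficient conditions for tractability. Given Proposition 3.1, the existence of the algorithms in Theorem 3.2(1) already follows from [1] and [5]. The converse is our contribution. Pairwise minimum cuts were used earlier to approximate symmetric submodular functions, through Gomory–Hu trees [6].

Non-submodular hyperedge costs have been studied mainly for minimum $s$–$t$ cuts [7, 8], where the terminals are fixed and the objective is not normalized. Boolean constraint problems with a nonconstant solution required were classified by Creignou and Hébrard [9] and, for valued constraints, by Fulla, Uppman and Živný [10]. Those classifications do not control the ratio of cost to volume.

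Vanishing guarantees are analogous to the robust satisfiability of Zwick [11], which Guruswami and Lee [12] studied under an exact balance constraint. Holmerin and Khot [13] proved hardness for balanced homogeneous linear equations, a problem close to Example 3.2. A balance constraint excludes the small sets that our reduction must handle.

Our reduction uses several known ideas. The biased long code comes from Dinur and Safra [14]. Decoding a function through small sets on which it is true follows work on promise constraint satisfaction [15]. Recursive composition on a tree appears, for example, in [16]. Here the recursion turns a gap in the size of solutions into a bound on the boundary of every set.

Our results have three limitations. The constants in Theorem 3.3 deteriorate quickly with the rank. Theorem 3.4 is proved only for peak degrees, and we do not show that squaring the exponent is necessary. Finally, Theorem 3.5 determines the coefficient of $\sqrt\alpha$, not the best guarantee at each separate value of $\alpha$.

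## 5 Applications

**Ranking and subspace clustering.** The ranking and line-segmentation experiments of [1] use triangles with three separately computed costs. Theorem 3.5 gives a guarantee for such inputs whenever their distortion is finite, without truncating any weights.

**Negative edge weights.** Li and Milenkovic point out that little is known about spectral methods on projections with negative edges. Even a positive semidefinite Laplacian does not restore a guarantee. Let $x=\mathbf 1_S$ and
$$w(S)=(x_1+x_2-x_3-x_4)^2 .$$
This is exactly the cut function of the graph with weight $-1$ on $\{1,2\}$ and $\{3,4\}$ and weight $+1$ on the other four pairs. The sets $\{1,3\}$ and $\{1,4\}$ are free, but their intersection is not. Theorem 3.2 therefore gives the following.

**Corollary 5.1.** *Unless P = NP, no polynomial-time algorithm has a vanishing guarantee on 4-uniform hypergraphs whose hyperedges have exact signed projections with positive semidefinite Laplacians.*

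**Multiway clustering.** The $k$-way objective of [1] is $\sum_{i=1}^k\operatorname{cut}(S_i)/\operatorname{vol}(S_i)$.

**Corollary 5.2.** *Fix $k\ge2$ and a finite $\Gamma$, and use singleton degrees. If all weights are projectable, the $k$-way problem reduces to its graph version with constant loss. Otherwise there is $c>0$ such that distinguishing optimum at most $\varepsilon$ from optimum at least $c$ is NP-hard for every $\varepsilon>0$.*

**Directed relations.** Now drop symmetry and require only $w(\emptyset)=w(e)=0$. Define degrees by $d_v=\frac12\sum_{e\ni v}[w_e(\{v\})+w_e(e\setminus\{v\})]$.

**Theorem 5.3.** *Let $\Gamma$ be a finite family of such weights that contains the ordinary edge. If the free sets of each weight are closed under union and intersection, the problem reduces with constant loss to directed graph conductance. Otherwise the conclusions of Theorem 3.2(2) hold.*

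Directed graph conductance admits a vanishing guarantee [17], so this is again a dichotomy.

## Appendix A. Proof of Theorem 3.3

Let $e$ be the ground set of $w$, and put $T=\bigcap_jA_j$. Since $w(T)>0$, we have $T\ne e$. For each element outside $T$, keep one set $A_j$ that omits it. After repeating sets if necessary, we may assume that $s=r$. Note also that $b\le1$.

### A.1 Constraint systems

We first allow repeated vertices. A *system* consists of nodes and constraints. Each constraint has a multiplier $\mu>0$ and is of one of two kinds:

- a map $\phi$ from $e$ to the nodes, which costs $\mu\,w(\phi^{-1}(S))$ on a set $S$ of nodes;
- an edge between two distinct nodes, which costs $\mu$ if $S$ separates them.

Write $\operatorname{cost}(S)$ for the total cost. The *load* of a node is the sum of the multipliers over all its occurrences in constraints. Loads of sets are additive. Let $\psi$ be the minimum of $\operatorname{cost}(S)/\min\{\operatorname{load}(S),\operatorname{load}(\bar S)\}$ over sets with positive denominator. A constraint of positive cost has nodes on both sides, so $\psi\le1$.

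**Lemma A.1.** *A system can be converted in polynomial time into a $\{w,w_0\}$-hypergraph with $\alpha=\Theta_{r,\kappa}(\psi)$.*

*Proof.* Let $i_0$ maximize $w_0(\{i\})$. A *tie* of strength $\mu$ between two vertices consists of these vertices and $2r-2$ new ones. It carries a copy of $\mu w_0/w_0(\{i_0\})$ for every injection of the ground set of $w_0$ into these $2r$ vertices.

Any nontrivial split of a tie has a side with at least $r$ vertices. Some injection sends $i_0$ to the other side and all remaining elements to this side. Hence the split costs between $\mu$ and $O(\mu)$. Each vertex also receives degree between $\mu$ and $O(\mu)$ from the tie, under either definition of degree.

Replace each edge constraint by a tie of strength $\mu$. For a constraint $\phi$, place $\mu w$ on a new copy of $e$, and tie each $i\in e$ to $\phi(i)$ with strength $\mu$. Call the replacement of a constraint its *gadget*.

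Given a set $S$ of nodes, put each new vertex $i$ on the side of $\phi(i)$. Put the interior of each tie on the side of one of its ends. The resulting cut costs $O(\operatorname{cost}(S))$, and each side has volume at least its load. Thus $\alpha=O(\psi)$.

Conversely, let $S'$ be any vertex set, and let $S$ be the set of nodes in it. A gadget either contains a split tie or reproduces the cost of its constraint. Hence $\operatorname{cost}(S)\le\operatorname{cut}(S')$. A gadget that meets $S'$ contains a split tie or a node of $S$. Therefore
$$\operatorname{vol}(S')=O\big(\operatorname{load}(S)+\operatorname{cut}(S')\big),$$
and the same holds for the complements. If $\psi>0$, the smaller volume is $O((1/\psi+1)\operatorname{cut}(S'))$. This gives $\alpha=\Omega(\psi)$. ∎

### A.2 A seed system

**Lemma A.2.** *There is $K=K(r)\ge2$ such that a 3-CNF formula can be converted in polynomial time into a system on nodes $X\cup\{z,t\}$, together with prices $\pi_x>0$ for $x\in X$, with the following properties.*

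1. *The loads of $z$ and $t$ lie in $[1/K,r]$, and $\operatorname{load}(x)\le K\pi_x$ for $x\in X$.*
2. *If the formula is satisfiable, some $U\subseteq X$ has $\pi(U)\le1/2$ and $\operatorname{cost}(U\cup\{t\})\le a$.*
3. *Otherwise every $U\subseteq X$ satisfies $\pi(U)+(K/b)\operatorname{cost}(U\cup\{t\})\ge2$.*

*Proof.* We use the hardness of Label Cover [18, 19]. An instance is a bipartite graph with edge set $F$ and no isolated vertices, with a map $\sigma_{uv}:[R]\to[R]$ for each edge $(u,v)$. A labeling $\ell$ satisfies this edge if $\sigma_{uv}(\ell_v)=\ell_u$. For every $\gamma>0$ there are $R$ and a polynomial-time reduction from 3-SAT with the following property. Satisfiable formulas give fully satisfiable instances, while for unsatisfiable formulas no labeling satisfies more than a $\gamma$ fraction of the edges.

Choose
$$p=2^{-2r-6}r^{-2},\qquad L=p^{-r},\qquad \gamma=\frac1{2r^2L}.$$

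**Construction.** The set $X$ consists of all pairs $(v,Y)$, where $v$ is a Label Cover vertex and $Y\subseteq[R]$. Each edge $(u,v)\in F$ contributes the following list of constraints.

- For each $x\in\{u,v\}$, there are edges from $(x,\emptyset)$ to $z$ and from $(x,[R])$ to $t$.
- For each $Y\subseteq[R]$, there is an edge between $(u,Y)$ and $(v,\sigma_{uv}^{-1}(Y))$.
- For each $x\in\{u,v\}$ and each map $h$ from $[R]$ to the list $\emptyset,e,A_1,\dots,A_r,e\setminus A_1,\dots,e\setminus A_r$, there is the constraint
$$i\longmapsto\big(x,\{\ell\in[R]:i\in h(\ell)\}\big).$$

Every list has the same length $N=N(r)$. Give each constraint the multiplier $1/(N|F|)$, so that the multipliers sum to one.

Let $\mathbb P_q$ be the law of a random subset of $[R]$ that contains each element independently with probability $q$. Set
$$\omega_v=\frac{\deg(v)}{2|F|},\qquad \pi_{(v,Y)}=\frac{\omega_v}{2r^2p}\sum_{j=1}^r\mathbb P_{jp}(Y).$$
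The loads of $z$ and $t$ equal $2/N$. Also $\operatorname{load}(v,Y)\le2r\omega_v$ and $\pi_{(v,Y)}\ge\omega_vp^R$. Property 1 follows with $K=\max\{8N,2rp^{-R}\}$.

**Satisfiable case.** Take a satisfying labeling, and let $U=\{(v,Y):\ell_v\in Y\}$. No edge constraint is cut. A constraint given by $x$ and $h$ has unscaled cost $w(h(\ell_x))\le a$. Moreover, $\pi(U)=\sum_{j=1}^rjp/(2r^2p)\le1/2$. This proves property 2.

**Unsatisfiable case.** Suppose that $U$ violates property 3. Then $\pi(U)<2$ and $\operatorname{cost}(U\cup\{t\})<b/(4N)$. Put $f_v(Y)=1$ if $(v,Y)\in U$, and $f_v(Y)=0$ otherwise.

Call a Label Cover edge *intact* if every constraint in its list has unscaled cost less than $b$. More than three quarters of the edges are intact. No edge constraint in their lists is cut, because $b\le1$.

Let $v$ be an endpoint of an intact edge, and write $f=f_v$. Then $f(\emptyset)=0$ and $f([R])=1$. Call $Y$ *true* if $f(Y)=1$, and *small* if $|Y|<r$. We establish three facts.

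*(i) For every $Y$ and all pairwise disjoint $B_1,\dots,B_r\subseteq[R]$, some nonempty $I\subseteq[r]$ satisfies $f(Y\triangle B_I)=f(Y)$, where $B_I=\bigcup_{j\in I}B_j$.*

Define $h$ to be $A_j$ on $B_j\cap Y$ and $e\setminus A_j$ on $B_j\setminus Y$. Outside the blocks, let $h$ be $e$ on $Y$ and $\emptyset$ off $Y$. The corresponding constraint sends $i$ to $(v,Y\triangle B_{I(i)})$, where $I(i)=\{j:i\notin A_j\}$. The set $I(i)$ is empty exactly when $i\in T$. If (i) failed, this constraint would be split into $T$ and $e\setminus T$, at unscaled cost at least $b$.

*(ii) Every true set contains a nonempty small true set.*

A minimal true subset is nonempty. If it had at least $r$ elements, applying (i) to $r$ of its singletons would give a smaller true set.

*(iii) If $f$ has $L$ pairwise disjoint small true sets, then the nodes $(v,Y)\in U$ have total price at least $16\omega_v$.*

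Let these sets be $Y_1,\dots,Y_L$, and choose $l\in[L]$ uniformly. Independently assign each element outside $Y_l$ to at most one of $B_1,\dots,B_r$, with probability $p$ for each block. By (i), some fixed nonempty $I$ satisfies
$$\Pr[f(Y_l\cup B_I)=1]\ge2^{-r}.$$
Put $q=|I|p$. The law of $Y_l\cup B_I$ has density
$$D(Y)=\frac1L\sum_{j=1}^Lq^{-|Y_j|}\mathbf 1[Y_j\subseteq Y]$$
with respect to $\mathbb P_q$. Under $\mathbb P_q$ the $L$ summands are independent, each with mean 1 and variance at most $p^{-r}=L$. Hence $\mathbb E_qD^2\le2$. By Cauchy–Schwarz, $\mathbb P_q(f=1)\ge2^{-2r-1}$. Since $2r^2p=2^{-2r-5}$, this proves (iii).

Call a vertex to which (iii) applies *expensive*. Since $\pi(U)<2$, the expensive vertices have total $\omega$-mass less than $1/8$. They therefore meet fewer than a quarter of the edges. More than half of the edges are thus intact and have no expensive endpoint.

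Consider the endpoints of these edges. For each left endpoint $u$, fix a nonempty small true set $Y_u$. For each right endpoint $v$, let $H_v$ be the union of a maximal family of disjoint small true sets. Then $|H_v|\le rL$, and $H_v$ meets every small true set of $f_v$.

On such an edge $(u,v)$, the set $\sigma_{uv}^{-1}(Y_u)$ is true for $f_v$. By (ii), it meets $H_v$. Labels chosen uniformly from $Y_u$ and $H_v$ therefore satisfy the edge with probability at least $1/(r^2L)$. Some labeling then satisfies more than a $\gamma$ fraction of all edges, which is a contradiction. ∎

### A.3 Recursion

The final system has the node $z$ and one node for each word $\xi=x_1\cdots x_j\in X^j$, where $0\le j\le J$. Put $\pi_\xi=\prod_i\pi_{x_i}$, so that the empty word has price 1.

- For each word $\xi$ with $|\xi|<J$, add a copy of the seed scaled by $\pi_\xi$. In this copy, $t$ is replaced by $\xi$ and each $x\in X$ by $\xi x$. All copies share $z$.
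- For each word $\xi$ with $|\xi|=J$, add an edge from $\xi$ to $z$ with multiplier $\pi_\xi$.

The construction takes time $m^{O(J)}$. By property 1,
$$\operatorname{load}(\xi)\le(K+r)\pi_\xi. \tag{1}$$

Suppose that the formula is satisfiable, and let $S$ consist of all words over the set $U$ of property 2. Its words of length $j$ have total price at most $2^{-j}$. Copies rooted outside $S$ contain no node of $S$ and cost nothing. Hence $\operatorname{cost}(S)\le2a+2^{-J}$. The set $S$ contains the empty word and omits $z$, and each of these nodes has load at least $1/K$. Therefore
$$\psi\le K(2a+2^{-J}).$$

Suppose that the formula is unsatisfiable, and let $S$ be arbitrary. By symmetry, assume that $z\notin S$. Let $M_j$ be the total price of the words of length $j$ in $S$. Let $C_j$ be the total cost of the copies rooted at words of length $j$.

Apply property 3 to $\{x:\xi x\in S\}$ for each $\xi\in S$ of length $j<J$. Multiplying by $\pi_\xi$ and summing gives
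$$M_{j+1}+(K/b)\,C_j\ge2M_j .$$
Now sum over $j<J$. Since $\operatorname{cost}(S)=M_J+\sum_{j<J}C_j$, we obtain
$$\sum_{j=0}^JM_j\le2M_J+\frac Kb\sum_{j<J}C_j\le\frac Kb\operatorname{cost}(S).$$
Together with (1), this yields
$$\operatorname{cost}(S)\ge\frac b{K(K+r)}\operatorname{load}(S)\qquad\text{whenever }z\notin S. \tag{2}$$
Thus $\psi\ge b/(K(K+r))$, and Lemma A.1 completes the proof. ∎

## Appendix B. The Sweep in Algorithm 1

By the definition of $\lambda_e$,
$$\sum_{u\in S,\ v\in e\setminus S}\lambda_e(u,v)\le\frac{r^2}4\,w_e(S)\qquad(S\subseteq e). \tag{3}$$
For an optimal set $S$, the vector $\mathbf 1_S-\operatorname{vol}(S)/\operatorname{vol}(V)$ therefore has Rayleigh quotient at most $r^2\alpha/4$. So the vector $x$ from Step 2 has quotient at most $r^2\alpha$.

We follow the usual proof of Cheeger's inequality. Subtract a $d$-weighted median from $x$. This preserves the numerator and cannot decrease the denominator. The positive and negative parts of the result split the denominator, and their energies sum to at most $\mathcal E(x)$. After scaling, one of them is a vector $y\ge0$ with
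$$\sum_vd_vy_v^2=1,\qquad\mathcal E(y)\le r^2\alpha,\qquad\operatorname{vol}(\operatorname{supp}y)\le\operatorname{vol}(V)/2 .$$

The sets $S_\tau=\{v:y_v^2>\tau\}$ are threshold sets of $x$, up to complementation. They satisfy $\int_0^\infty\operatorname{vol}(S_\tau)\,d\tau=1$. Hence the output $S^*$ satisfies
$$\operatorname{NCut}(S^*)\le2\mathcal I,\qquad\text{where }\ \mathcal I=\int_0^\infty\operatorname{cut}(S_\tau)\,d\tau. \tag{4}$$
A pair $u,v$ is separated for a set of thresholds of measure $|y_u-y_v|(y_u+y_v)$.

Below, $\sum_{e,uv}$ ranges over hyperedges and the unordered pairs inside them. Suppose that $q_e(u,v)$ is at most the contribution of $e$ to each of $d_u$ and $d_v$. Then
$$\sum_{e,uv}q_e(u,v)(y_u+y_v)^2\le2r. \tag{5}$$
This applies to $q_e=\lambda_e$ for both kinds of degree, and to $q_e=\|w_e\|$ for peak degrees.

Finally, let $A_{uv}$ be a set attaining $\lambda_e(u,v)$, with $u\in A_{uv}$ and $v\notin A_{uv}$. Every nontrivial $S\subseteq e$ satisfies
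$$S=\bigcup_{u\in S}\ \bigcap_{v\in e\setminus S}A_{uv}. \tag{6}$$

## Appendix C. Proofs of Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* Assume (a). By symmetry, free sets are also closed under union. If the left side of (3) vanishes, then (6) shows that $w(S)=0$. Thus the two sides of (3) have the same zeros. There are finitely many sets, so a multiple of $\lambda_e$ is a projection of finite distortion. This proves (b).

Graph cuts are submodular, so (b) implies (c). The zeros of a nonnegative submodular function are closed under intersection, so (c) implies (a). ∎

*Proof of Theorem 3.2.* In the first case, the preceding argument shows that $\operatorname{cut}(S)=\Theta_\Gamma(\mathcal E(\mathbf 1_S))$. Cauchy–Schwarz and (5) give
$$\mathcal I=O_\Gamma\Big(\sum_{e,uv}\lambda_e(u,v)|y_u-y_v|(y_u+y_v)\Big)=O_\Gamma\big(\sqrt{\mathcal E(y)}\big)=O_\Gamma(\sqrt\alpha).$$
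The $O(\sqrt{\log n})$-approximation for graph sparsest cut with vertex weights [5], applied to the projected graph, gives the other claim.

In the second case, Proposition 3.1 provides two free sets whose intersection has positive cost. Apply Theorem 3.3 with $a=0$, taking for $w_0$ any member of $\Gamma$ that is positive on a singleton. A sufficiently large constant $J$ gives NP-hardness.

For the last claim take $J=\lceil\sqrt m\rceil$. The instance has size at most $2^{K'J\log m}=2^{o(m)}$ for a constant $K'$, and its gap is $\Omega(2^J)$. For sufficiently small $c$ and large $m$, we have $n^{c/\log\log n}\le2^{J/2}$. Such an approximation would decide 3-SAT in time $2^{o(m)}$. ∎

## Appendix D. Proof of Theorem 3.4

Suppose that every pair separated by $S\subseteq e$ has $\lambda_e(u,v)\le a\|w_e\|$. Each intersection in (6) then costs at most $\rho(a)\|w_e\|$. The complement of their union is the intersection of their complements. Therefore
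$$w_e(S)\le\rho(\rho(a))\,\|w_e\|. \tag{7}$$
If instead some separated pair has $\lambda_e(u,v)>a\|w_e\|$, then
$$w_e(S)\le\|w_e\|\le\sqrt{\lambda_e(u,v)\|w_e\|/a}.$$
Integrate these two bounds over the thresholds. By Cauchy–Schwarz and (5),
$$
\begin{aligned}
\mathcal I&\le\rho(\rho(a))\sum_e\|w_e\|\max_{v\in e}y_v^2+a^{-1/2}\sum_{e,uv}\sqrt{\lambda_e(u,v)\|w_e\|}\;|y_u-y_v|(y_u+y_v)\\
&\le\rho(\rho(a))+\sqrt{2r\,\mathcal E(y)/a}.
\end{aligned}
$$
With (4), this proves the upper bound.

For the lower bound, fix $w_0\in\Gamma$ that is positive on a singleton. This fixes the constants $c,C$ of Theorem 3.3. Given $a>0$, choose $J$ with $2^{-J}\le a$. If $g(2Ca)<c\rho(a)$, then some weight and sets in the definition of $\rho(a)$ have a value $b$ with $g(2Ca)<cb$. The algorithm would then distinguish the two cases of Theorem 3.3, giving P = NP. Renaming $2C$ as $C$ proves the bound.

Statement 1 follows from the two bounds, taking $a=\sqrt\alpha$ in the upper one.

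For statement 2, the lower bound gives $\rho(a)=O(a^\theta)$. Put $\eta=\min\{\theta^2,1/2\}$, so that $\rho(\rho(a))=O(a^\eta)$ on $[0,1]$. By (7),
$$w_e(S)=O\Big(\sum_{u\in S,\ v\in e\setminus S}\lambda_e(u,v)^\eta\|w_e\|^{1-\eta}\Big).$$
We have $2\eta\le1$ and $|y_u-y_v|\le y_u+y_v$. Hölder's inequality and (5) therefore give
$$\mathcal I=O\Big(\sum_{e,uv}\big[\lambda_e(u,v)(y_u-y_v)^2\big]^\eta\big[\|w_e\|(y_u+y_v)^2\big]^{1-\eta}\Big)=O(\mathcal E(y)^\eta)=O(\alpha^\eta).$$
This completes the proof. ∎

## Appendix E. Proof of Theorem 3.5

We first verify the formula for the distortion. In a nonnegative triangle, each vertex has degree at most the sum of the other two degrees. Hence $w_3\le\beta(w)(w_1+w_2)$. If $w_3\le w_1+w_2$, the edge weights $(w_i+w_j-w_k)/2$ give an exact nonnegative projection. If $w_3>w_1+w_2>0$, put $\beta=w_3/(w_1+w_2)$ and use the star with $c_{13}=\beta w_1$ and $c_{23}=\beta w_2$.

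**Upper bound.** Treat an ordinary edge as a triangle with a dummy vertex and $w_1=0$. In each triangle, $\lambda_e(1,3)=w_1$ and $\lambda_e(2,3)=w_2$. Put $q_1=w_1$ and $q_2=w_3$. Checking the three splits shows that
$$w_e(S)\le\sum_{j=1}^2q_j\,\mathbf 1[S\text{ separates }j\text{ and }3].$$
Moreover, $q_j\le2\beta\lambda_e(j,3)$ and $q_j\le w_3$. Summing over triangles gives
$$\sum_{e,j}q_j(y_j-y_3)^2\le2\beta\mathcal E(y),\qquad\sum_{e,j}q_jy_3^2\le2 .$$
Use $|y_j^2-y_3^2|\le(y_j-y_3)^2+2y_3|y_j-y_3|$ and Cauchy–Schwarz to obtain
$$\mathcal I\le2\beta\mathcal E(y)+4\sqrt{\beta\mathcal E(y)} .$$
This is $O(\sqrt{\beta\alpha})$ when $\beta\alpha\le1$. Otherwise a vertex of least positive degree suffices, since its singleton has $\operatorname{NCut}\le2$.

Now consider rank $r$ with peak degrees. Any projection of distortion $\beta$ has $c_{uv}\le\beta\lambda_e(u,v)$, as one sees by evaluating it on $A_{uv}$. Hence
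$$w_e(S)\le\sum_{u\in S,\ v\in e\setminus S}\min\{\|w_e\|,\beta\lambda_e(u,v)\}\le\sum_{u\in S,\ v\in e\setminus S}\sqrt{\beta\lambda_e(u,v)\|w_e\|}.$$
Cauchy–Schwarz and (5) give $\mathcal I\le\sqrt{2r\beta\mathcal E(y)}$.

**Lower bound.** Normalize so that $w_3=1$. The sets $\{1,3\}$ and $\{2,3\}$ each cost at most $1/\beta(w)$, while their intersection costs 1. Apply Theorem 3.3 with $r=3$, $w_0=w$, $\kappa=1$ and $2^{-J}\le1/\beta(w)$. For absolute constants $c_0,C_0$, it is then NP-hard to distinguish $\alpha\le2C_0/\beta(w)$ from $\alpha\ge c_0$. A guarantee $c\sqrt{\beta(w)\alpha}$ with $c<c_0/\sqrt{2C_0}$ would distinguish these cases. ∎

## Appendix F. Proofs of Corollary 5.2 and Theorem 5.3

*Proof of Corollary 5.2.* In the projectable case, all cuts agree with those of the projected graph up to a constant factor. Singleton degrees are cut values, so the volumes also agree up to a constant factor.

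In the other case, take $k-1$ disjoint copies of the instance from Theorem 3.2(2). If $\alpha\le\varepsilon$, split one copy optimally and keep the others whole. Suppose instead that $\alpha\ge c$. In any $k$-way partition, at most one part holds more than half the volume of a given copy. Some part $S_i$ therefore holds at most half the volume of every copy. It satisfies $\operatorname{cut}(S_i)\ge(c/2)\operatorname{vol}(S_i)$. ∎

*Proof of Theorem 5.3.* Regard $\lambda_e(u,v)$ as the weight of an arc from $u$ to $v$. Equations (3) and (6) remain valid. If free sets are closed under union and intersection, these equations show that each $w_e$ is within a constant factor of the directed cut function. The degrees are then comparable to the total degrees of the digraph. This proves the first claim.

For the second claim, note that replacing every $w(S)$ by $w(e\setminus S)$ preserves $\alpha$. We may thus assume that some $w$ with $\|w\|=1$ has $w(A_1)=w(A_2)=0$ and $b=w(A_1\cap A_2)>0$. Lemma A.1 holds with the ordinary edge as $w_0$, since its proof does not use the symmetry of $w$.

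In the seed, allow only maps $h:[R]\to\{\emptyset,A_1,A_2\}$, and set
$$\gamma=\frac1{128},\qquad\pi_{(v,Y)}=\frac{\omega_v}4\big(\mathbf 1[|Y|=1]+2^{-R}\big).$$
Properties 1 and 2 of Lemma A.2 hold as before, with $a=0$ and a suitable constant $K$.

For disjoint $B_1,B_2$, let $h$ equal $A_j$ on $B_j$ and $\emptyset$ elsewhere. At an endpoint of an intact edge, this constraint shows that if $B_1\cup B_2$ is true, then $B_1$ or $B_2$ is true. Every true set therefore contains a true singleton. A vertex with at least 64 true singletons has price at least $16\omega_v$, and we call it expensive. Label each left vertex by a fixed true singleton, and each right vertex by a random true singleton. An intact edge without expensive endpoints is satisfied with probability at least $1/64$. This proves property 3.

The recursion now gives the same bound in the satisfiable case, and it gives (2) in the unsatisfiable case. It remains to treat sets that contain $z$.

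If the free sets of $w$ are closed under complementation, then $\operatorname{cost}(S)=\Omega(\operatorname{cost}(\bar S))$, and we apply (2) to $\bar S$.

Otherwise choose $A$ with $w(A)=0<w(e\setminus A)$. For each word $\xi$, add a constraint with multiplier $\pi_\xi$ that maps $A$ to $\xi$ and $e\setminus A$ to $z$. These constraints cost nothing when $z\notin S$, and they increase the load of $\xi$ by at most $r\pi_\xi$. When $z\in S$, their total cost is
$$w(e\setminus A)\sum_{\xi\notin S}\pi_\xi=\Omega(\operatorname{load}(\bar S)).$$

In both cases, $\psi=\Omega(1)$ for unsatisfiable formulas and $\psi=O(2^{-J})$ for satisfiable ones. The conclusions follow as in Appendix C. ∎
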